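# Failing the Calibration Test on Purpose

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an expert gain from being disbelieved? In the forecasting game of Jain and Perchet, a decision-maker follows an expert whenever her record passes a calibration test, and the expert pays a cost whenever it fails. For a large cost, the game reduces to Bayesian persuasion. We allow any cost. Consider a non-i.i.d. Markov chain with positive transitions, error margins $t^{-\gamma}$ with $0<\gamma<1/2$, and a regularity condition on best replies. Under the squared calibration score, we show that a calibrated expert can choose after which states she is followed, outside an arbitrarily small fraction of periods. Her value is exactly that of a static persuasion problem in which the decision-maker neglects this selection. Under the absolute score used by Jain and Perchet, the same formula holds if the state space also contains one impossible state, and approximately if that state is rare. Without such a state the formula can fail, and we give bounds. The test can turn a profitable adviser into a source of losses. Keeping separate records for passed and failed periods prevents this.

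Keywords: strategic forecasting, calibration, Bayesian persuasion, selection neglect.

JEL Codes: C73, D83.

## 1 Introduction

A decision-maker who doubts a forecaster has an obvious rule available. He follows her while her record is well calibrated, ignores her while it is not, and returns when it recovers. Jain and Perchet [2024] study this rule when the forecaster has a stake in his action. They show that if failing the test is costly enough, her best payoff is the value of a Bayesian persuasion problem whose prior is the distribution of truthful forecasts.

Being ignored is often a mild punishment, however. On some days the forecaster may prefer it. Moreover, the forecasts she makes while ignored still enter her record. This raises our question: how much control does she have over the verdict of the test, and what is that control worth?

For example, let an asset pay 0 or 1 each day, repeating the previous day's payoff with probability 0.8. A dealer sells it at price 0.4 and forecasts its payoff. Announcing 50% every day is calibrated, and a client who always follows this forecast earns 0.1 per day. Now let the client protect himself with a squared-error calibration test. The dealer can still announce almost exactly 50% on almost every day, and remain calibrated. By choosing the last decimals of her forecasts, she arranges to pass after a 0 and to fail after a 1. The client now loses nearly 0.1 per day.

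Our main result generalizes this example. We introduce a static problem of *persuasion with selection*. The sender chooses both a recommendation and whether it is heard, while the receiver's posterior averages over heard and unheard recommendations. Its value bounds the sender's payoff for every stationary ergodic process with finitely many conditionals (Theorem 1).

Now take a non-i.i.d. Markov chain with positive transitions, under our assumptions on error margins and best replies. The bound is then the exact value for every punishment cost, provided the test raises errors to a power $r\in(1,2]$ (Theorem 2). The sender keeps many nearly identical forecasts, each with a small deliberate bias. Announcing one of them amounts to betting part of her calibration score on the next state. She controls the verdict by raising these stakes geometrically, as in the gambler's doubling system.

The absolute score, $r=1$, is a borderline case. The formula still holds if the state space contains an additional impossible state, and it holds in the limit as that state becomes rare (Theorem 2). If all transitions are positive, the sender can still fail during stretches of time chosen independently of the states, but her value can be strictly below the formula (Theorem 3). We do not determine the exact value in this case.

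### 1.1 Related Literature

**Calibration and persuasion:** The model is that of Jain and Perchet [2024], whose static benchmark builds on Kamenica and Gentzkow [2011]. Their October 2026 revision is the closest work. It observes that occasional failures might improve the distribution of states in the periods that pass. It excludes this gain by assuming a cost $c>(1+\sqrt2)\max_a\|u_S(\cdot,a)\|$. We show that the gain is real and compute it. Guo and Shmaya [2021] study a static model with a cost proportional to miscalibration. In our model the profitable strategies are asymptotically calibrated, and the gain comes from the timing of the verdicts.

**Manipulating scores:** Qiao and Valiant [2021] and Haghtalab et al. [2024] discuss how untruthful forecasts can cancel past errors. We use this idea to correct large movements in the score. Our sender, however, wants her score to cross a threshold on chosen days rather than to be small. The repair in Section 4 is an instance of calibration on selected subsequences [Dawid, 1982, Sandroni et al., 2003].

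**Bounded rationality:** Selection neglect is a behavioural premise in Esponda [2008] and Jehiel [2018]. Here a statistical test produces it. Braverman et al. [2018] and Deng et al. [2019] show how to exploit a different heuristic, mean-based learning.

### 1.2 Organization

Section 2 describes the game. Section 3 defines the static problem, states the main results and returns to the dealer. Section 4 repairs the test, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2 Model

There is a sender (she), a receiver (he), a finite set of states $\Omega$ and a finite set of actions $A$. Payoffs $u_S$ and $u_R$ are extended linearly to beliefs. The receiver's best reply to $f\in\Delta\Omega$ is $\hat a(f)$, with ties broken in the sender's favour. We write $\hat u_S(f)=u_S(f,\hat a(f))$.

States follow a stationary ergodic process $\mu$ known to the sender. The conditionals $p_t=\mu(\cdot\mid\omega_1,\dots,\omega_{t-1})$ take finitely many values. Their empirical distribution converges almost surely to a constant $C_\mu$ [Jain and Perchet, 2024, Lemma 18]. Let $D$ be its support.

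For a Markov chain with transition matrix $Q$ and invariant distribution $\pi$, write $p_s=Q(\cdot\mid s)$. Then $C_\mu=\sum_s\pi(s)\delta_{p_s}$. We call $Q$ *positive* if all its entries are positive. We say that $Q$ has a *spare state* $*$ if $Q(*\mid s)=0$ for every $s$ and all other entries are positive.

In period $t$ the sender announces $f_t\in\Delta\Omega$, the receiver acts, and $\omega_t$ is revealed. The sender may randomize and remember her draws, which by Kuhn's theorem is equivalent to using a behaviour strategy.

**Calibration test:** Let $N_t[f]$ count the uses of $f$ up to period $t$, and let
$$E_t[f]=\sum_{i\le t:\,f_i=f}(\delta_{\omega_i}-f).$$
Fix $r\in[1,2]$ and error margins $\epsilon_t$. The *score* and the *threshold* are
$$Z_t=\sum_{f:\,N_t[f]>0}N_t[f]\left\|\frac{E_t[f]}{N_t[f]}\right\|^r,\qquad B_t=t\epsilon_t^r,\tag{1}$$
where the norm is Euclidean and $Z_0=B_0=0$. The case $r=1$ is the test of Jain and Perchet. The case $r=2$ is the squared score of Foster and Vohra [1998]. By Jensen's inequality,
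$$Z_t\le B_t\quad\Longrightarrow\quad\frac1t\sum_f\|E_t[f]\|\le\epsilon_t.\tag{2}$$
A strategy is *calibrated* if $\frac1t\sum_f\|E_t[f]\|\to0$ almost surely.

**Pass:** If $Z_{t-1}\le B_{t-1}$, the verdict is $z_t=1$ and the receiver plays $\hat a(f_t)$.

**Fail:** Otherwise $z_t=0$. The receiver takes a default action and the sender gets $-c$. The cost $c$ is any real number.

**Definition 1.** *The value $V$ is the supremum of the numbers $v$ such that, under some strategy, the liminf of the sender's average payoff is at least $v$ almost surely.*

Our upper bounds hold almost surely for the limsup. All our results therefore also apply to expected average payoffs.

**Assumption 1.** *The margins are $\epsilon_t=t^{-\gamma}$, with $0<\gamma<1/2$.*

By the law of the iterated logarithm, a truthful sender then fails only finitely often.

**Assumption 2.** *Every action that is a best reply to some belief in the convex hull $Co(D)$ is the unique best reply to some belief in $Co(D)$.*

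## 3 Main Results

### 3.1 Persuasion with selection

Let $P$ be a prior with finite support $D\subset\Delta\Omega$.

**Definition 2.** *A policy is a joint law of $(p,a,z)\in D\times A\times\{0,1\}$ with $p\sim P$. It is* obedient *if each recommended action $a$ is a best reply to $\mathbb E[p\mid a]$, and* strictly obedient *if it is the unique best reply. It is* blind *if $z$ is independent of $p$. Its payoff is*
$$\mathbb E\big[z\,u_S(p,a)-(1-z)c\big].$$

Obedience conditions on $a$ but not on $z=1$, although the receiver follows the recommendation only when $z=1$. This is the sense in which he neglects selection.

Let $Per_c(P)$ be the largest payoff of an obedient policy, and $Per^0_c(P)$ that of an obedient blind policy. Both are values of linear programs. Imposing $z\equiv1$ gives the usual persuasion value $Per(P,\hat u_S)$, so
$$\max\{Per(P,\hat u_S),-c\}\le Per_c^0(P)\le Per_c(P).$$
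Optimizing over $z$ first gives
$$Per_c(P)=\max_{\text{obedient }(p,a)}\mathbb E\big[\max\{u_S(p,a),-c\}\big].\tag{3}$$
The floor $-c$ applies separately to each true conditional $p$ behind a recommendation.

**Lemma 1.** *Under Assumption 2, every obedient policy is a limit of strictly obedient policies. If it is blind, these can be taken blind.*

*Proof.* For each action $a$ that is a best reply somewhere in $Co(D)$, choose a belief $\sum_p\lambda_{a,p}\,p\in Co(D)$ at which it is the unique best reply. For small $\varepsilon>0$, put mass $\varepsilon\lambda_{a,p}$ on $(p,a,1)$. Assign the remaining mass at each $p$ to a best reply to $p$, also with $z=1$. This policy is strictly obedient and recommends every action that an obedient policy can recommend. Mixing it with the given policy, with any positive weight, yields strict obedience and preserves blindness. ∎

### 3.2 The value for any punishment

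**Theorem 1.** *Suppose $\epsilon_t\to0$. Under any strategy, the limsup of the sender's average payoff is at most $Per_c(C_\mu)$ almost surely.*

*Proof.* Put $a_t=\hat a(f_t)$ in every period, whatever the verdict. Let $q_t$ be the empirical distribution of $(p_i,a_i,z_i)$ over $i\le t$. By the martingale law of large numbers, for each $(a,z)$,
$$\frac1t\sum_{i\le t}\mathbf 1_{\{a_i=a,\,z_i=z\}}(\delta_{\omega_i}-p_i)\to0\quad\text{a.s.}\tag{4}$$
Hence the average payoff differs from the payoff of $q_t$ by $o(1)$.

Call $t$ *clean* if $Z_t\le B_t$. At a clean time, (2) gives
$$\Big\|\frac1t\sum_{i\le t}\mathbf 1_{\{a_i=a\}}(\delta_{\omega_i}-f_i)\Big\|\le\epsilon_t.$$
The action $a$ is a best reply to every $f_i$ in this sum. Together with (4), this shows that every limit point of $q_t$ along clean times is an obedient policy for $C_\mu$.

For arbitrary $t$, let $\tau<t$ be the last clean time. The sender fails in periods $\tau+2,\dots,t$. Her total payoff is thus at most
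$$\tau\,Per_c(C_\mu)-c(t-\tau)+o(t).$$
Since $-c\le Per_c(C_\mu)$, the result follows. ∎

By (3), no strategy beats the usual persuasion value once $c\ge-\min_{p\in D,\,a\in A}u_S(p,a)$. In particular, $c\ge\max_a\|u_S(\cdot,a)\|$ suffices, without the factor $1+\sqrt2$.

We now turn to Markov chains. A policy for $C_\mu$ induces a law $q$ of $(s,a,z)$: draw $s\sim\pi$, then draw $(a,z)$ given $p=p_s$. We identify the policy with this law.

**Definition 3.** *A policy $q$ is $\delta$-implementable if, under some calibrated strategy, almost surely all limit points of the empirical distribution of $(\omega_{t-1},\hat a(f_t),z_t)$ are within $\ell_1$-distance $\delta$ of $q$. It is implementable if this holds for every $\delta>0$.*

**Lemma 2.** *Let $\mu$ be a Markov chain with $|D|\ge2$, and let Assumption 1 hold.*

*(a) If $r>1$ and $Q$ is positive, every strictly obedient policy is implementable.*

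*(b) If $r=1$ and $Q$ has a spare state, the same holds. Moreover, given such a policy and $\delta>0$, it is $\delta$-implementable in every chain sufficiently close to $Q$.*

*(c) If $r=1$ and $Q$ is positive, every strictly obedient blind policy is implementable.*

*Sketch of Proof.* Suppose a forecast has accumulated a small bias. Using it once more changes the score, to first order, by a linear function of the realized state. The sender can therefore place a bet that lowers the score when the state falls in a chosen set $S$ and raises it otherwise. If the stake dominates her distance to the threshold, she passes in the next period exactly when the state falls in $S$.

Geometrically increasing stakes keep this true for $n$ periods. She then returns the score to the threshold, in an expected time that does not grow with $n$. The sets $S$ are drawn independently of the current conditional, so the choice of bet does not disturb calibration.

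This requires stakes of very different sizes. When $r>1$, a smaller bias gives a smaller stake. When $r=1$, only the direction of the bias matters, and the sender shrinks the stake by directing most of the bias at the spare state. The complete proof is in Appendices A.1 and A.2. ∎

**Theorem 2.** *Let $\mu$ be a Markov chain with $|D|\ge2$, and let Assumptions 1 and 2 hold. Suppose that either $1<r\le2$ and $Q$ is positive, or $r=1$ and $Q$ has a spare state. Then, for every cost $c$,*
$$V=Per_c(C_\mu),$$
*and calibrated strategies come arbitrarily close to this payoff. In the second case, the value for a chain $Q'$ tends to $Per_c(C_\mu)$ as $Q'\to Q$.*

*Proof.* Lemmas 1 and 2, together with (4), give the lower bounds. Theorem 1 gives the upper bound at $Q$. As $Q'\to Q$, the invariant distributions converge, since $\pi$ is unique. Every limit of obedient policies for $Q'$ is therefore obedient for $Q$, and its payoff is the limit of their payoffs. Applying Theorem 1 to $Q'$ completes the proof. ∎

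In this setting, the sender beats the commitment payoff exactly when $Per_c(C_\mu)>Per(C_\mu,\hat u_S)$. She does not have to give up calibration to do so.

### 3.3 The absolute score without a spare state

If $r=1$ and every state can occur, the sender cannot make her stakes arbitrarily small. This limits her control.

**Theorem 3.** *Let $r=1$, let $Q$ be positive with $|D|\ge2$, and let Assumptions 1 and 2 hold. Then*
$$Per_c^0(C_\mu)\le V\le Per_c(C_\mu).$$
*The second inequality is strict if there is a nonempty proper subset $D_1\subset D$ such that every optimal policy has $z=\mathbf 1_{\{p\in D_1\}}$ almost surely.*

The two bounds follow from Lemma 1, Lemma 2(c) and Theorem 1. Strictness is proved in Appendix A.3.

### 3.4 Application: a dealer

Let $\Omega=\{0,1\}$ and $Q(0\mid0)=Q(1\mid1)=0.8$. Identify a belief with the probability of state 1, so that $C_\mu$ is uniform on $\{0.2,0.8\}$. If the client buys, he gets $\omega-0.4$ and the dealer gets $0.4-\omega$. If he abstains, both get 0. After a failed test there is no trade, and the dealer pays $c\in[0,0.4)$. Assumption 2 holds. Since $\hat u_S(f)=\min\{0,0.4-f\}$ is concave, the usual persuasion value is $-0.1$.

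To compute $Per_c$, let $m_H$ and $m_L$ be the masses of high and low conditionals at which the dealer recommends abstaining. Obedience requires $m_L\ge2m_H$. By (3), her payoff is at most
$$0.2\left(\tfrac12-m_L\right)-c\left(\tfrac12-m_H\right).$$
The unique optimum is $m_H=m_L=0$. She always recommends buying and is heard only after state 0, which gives $Per_c(C_\mu)=0.1-c/2$.

A blind policy can also hurt the client. Let the dealer be heard with probability $1/3$. When heard, she recommends buying after 0 and abstaining after 1. When unheard, she does the opposite. The posterior means are 0.6 for buying and 0.4 for abstaining, so the policy is obedient. It earns $1/30-2c/3$, and the client loses $1/30$ per period.

| Setting | Dealer's value |
|---|---|
| Bayesian persuasion | $-0.1$ |
| Squared score | $0.1-c/2$ |
| Absolute score, with a third, impossible state | $0.1-c/2$ |
| Absolute score, two states | at least $1/30-2c/3$, strictly below $0.1-c/2$ |

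Under the absolute score, merely listing an outcome that never occurs strictly raises the dealer's value.

Jain and Perchet [2024, Proposition 3] show that a receiver who always follows calibrated forecasts has no regret. The strategies above are calibrated. The client's losses are therefore caused by his use of the test.

## 4 Keeping separate records

The sender profits because errors made while she is heard are offset by errors made while she is ignored. Suppose the receiver instead computes (1) with one term for each pair $(f,z)$. The verdict is fixed before the state is drawn, so a truthful sender still fails only finitely often under Assumption 1.

**Proposition 1.** *Suppose records are separate and $\epsilon_t\to0$. Then*
$$V\le Per\big(C_\mu,\max\{\hat u_S,-c\}\big).$$
*Moreover, along every play and for every $a'\in A$,*
$$\liminf_{t\to\infty}\frac1t\sum_{i\le t}z_i\big[u_R(\omega_i,\hat a(f_i))-u_R(\omega_i,a')\big]\ge0.$$

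*Proof.* In the proof of Theorem 1, limit policies now satisfy obedience conditional on $(a,z)$. The means $\mathbb E[p\mid a,z]$ form a garbling of $C_\mu$. At each such mean the sender earns at most $\max\{\hat u_S,-c\}$. This gives the first claim.

For the second, each summand is nonnegative if $\omega_i$ is replaced by $f_i$. Up to the last clean time $\tau<t$, this replacement changes the sum by $O(\tau\epsilon_\tau)=o(t)$. All terms after $\tau+1$ vanish. ∎

In the application, the client no longer loses money in the long run.

## 5 Conclusion and Future Work

A calibration test that allows a forecaster to regain credibility can also let her choose when she has it. For the Markov chains and scores of Theorem 2, this choice turns the dynamic game into persuasion with selection. Bayesian persuasion is the special case of a large punishment.

Two questions remain open. The first is the exact value under the absolute score for a positive chain. The second concerns processes with longer memory. There the bet that the sender wants to place may be correlated with the current conditional, and we do not know when the bound of Theorem 1 is tight.

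## A Omitted Proofs

### A.1 Proof of Lemma 2(a) and (b)

Fix a strictly obedient policy $q$. In case (a), put $\Omega_0=\Omega$ and $\xi=0$. In case (b), put $\Omega_0=\Omega\setminus\{*\}$ and work with any chain whose entries are within $\xi$ of those of $Q$. Below, $p_s$ denotes the rows of the chain in use.

Choose $\underline p>0$ and $s_+,s_-\in\Omega_0$ such that, for all small $\xi$,
$$p_s(\omega)\ge\underline p\quad(s\in\Omega,\ \omega\in\Omega_0),\qquad \|w\|\ge\underline p,\quad\text{where } w=\tfrac12(p_{s_+}-p_{s_-}).$$
Fix $\omega^\circ\in\Omega_0$.

We choose three parameters in order: a small $\kappa>0$, a large integer $n$, and, in case (b), a small $\xi>0$. The positive constants $\alpha_i$ and $K_i$ may depend on $\kappa$, but not on $n$ or $\xi$.

**Step 1: Forecasts as bets.** Epoch $k$ consists of periods $L,\dots,2L-1$, where $L=2^k$. All $o(\cdot)$ terms refer to $k\to\infty$ with the parameters fixed. Before some large initial epoch, the sender forecasts $\delta_{\omega^\circ}$, which she never uses again.

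In epoch $k$, put
$$\eta=L^{-\gamma},\qquad x_t=\frac{Z_t-B_t}{\eta^{r-1}}.$$
The sender passes in period $t+1$ if and only if $x_t\le0$. We have
$$L\eta^r\le B_t\le2L\eta^r,\qquad 0<B_{t+1}-B_t\le\eta^r,\qquad k^2/\sqrt L=o(\eta).$$

Fix $\zeta\in(0,1]$ with $(2\zeta)^r\le(1-2^{r\gamma-1})/4$. An *account* has a centre $g\in\Delta\Omega$ and a tilt $\beta\in\mathbb R^\Omega$, with $\sum_\omega\beta(\omega)=0$ and $\|\beta\|\le\zeta$. Every epoch uses the same finite list of accounts. In epoch $k$, an account is represented by a forecast within $1/L$ of $g-\eta\beta$, chosen distinct from all other forecasts in the construction.

After $N$ uses in the epoch, the error of an account is $M+N\eta\beta+O(1)$. Here $M$ is the sum of $\delta_{\omega_t}-g$ over those uses.

Let $\ell=\|\cdot\|^r$ and $d=\delta_\omega-f$. For $\tau\in[0,1]$ and $m=(E+\tau d)/(N+\tau)$,
$$\frac{d}{d\tau}\big[(N+\tau)\ell(m)\big]=\langle\nabla\ell(m),d\rangle-(r-1)\ell(m).$$
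If $N\ge L/k$ and $\|M\|\le2k\sqrt L$, then $m=\eta(\beta+o(1))$. By homogeneity, using the account when the state is $\omega$ changes $x$ by
$$\Delta x=\langle\nabla\ell(\beta),\delta_\omega-g\rangle+o(1).\tag{5}$$
This uses continuity of $\nabla\ell$ at $\beta$, which holds if $r>1$ or $\beta\ne0$. In particular $|\Delta x|\le3$ for large $k$.

Put $\bar h=\zeta^{r-1}/(2\sqrt{|\Omega|})$. Given a nonempty $S\subsetneq\Omega_0$ and $|h|\le\bar h$, let
$$b=h\Big(\mathbf 1_S-\tfrac{|S|}{|\Omega_0|}\mathbf 1_{\Omega_0}\Big),\qquad\text{so that }\|b\|\le\zeta^{r-1}/2.$$

- In case (a), choose $\beta$ with $\nabla\ell(\beta)=b$. Then $\|\beta\|=(\|b\|/r)^{1/(r-1)}\le\zeta$.
- In case (b), let $v_*$ be the unit vector in the direction $\mathbf 1_{\Omega_0}/|\Omega_0|-\delta_*$. Take $\beta=\zeta v$, where $v=b+\sqrt{1-\|b\|^2}\,v_*$. Since $b\perp v_*$, we have $\|v\|=1$ and $\nabla\ell(\beta)=v$.

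All centres will be mixtures of rows, so $g(\omega)\ge\underline p$ on $\Omega_0$ and $g(*)\le\xi$. In case (b), $\beta(*)<0$. Hence $g-\eta\beta$ is an interior point of $\Delta\Omega$ for large $k$. In both cases (5) gives
$$\big|\Delta x-h(\mathbf 1_S(\omega)-g(S))\big|\le2\xi+o(1)\qquad(\omega\in\Omega_0).\tag{6}$$
We say that the account has *stake $h$ on $S$*.

Set
$$\Lambda=\lceil4/\underline p\rceil,\qquad\rho=\bar h\Lambda^{-n}/4,\qquad h_j=\rho\Lambda^j\quad(0\le j\le n).$$
We require $\xi\le\rho/4$, so that the right side of (6) is eventually at most $\rho$.

**Step 2: The strategy.** Each epoch starts with a warm-up and then alternates resets and main phases. Whatever is in progress at the end of the epoch is abandoned.

*Main phases.* Let $\theta_s=q(z=1\mid s)$ for $s\in\Omega_0$, with minimum $\underline\theta$ and maximum $\bar\theta$. A *random set* is $\{s\in\Omega_0:\theta_s\ge U\}$, with $U$ uniform on $(\underline\theta,\bar\theta]$. If $\underline\theta=\bar\theta$, it is $\{\omega^\circ\}$. It is always a nonempty proper subset of $\Omega_0$.

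Each main phase has a mode, drawn independently before the preceding reset. The mode determines a target $x^*$.

| Mode | Probability | Target $x^*$ |
|---|---|---|
| pass | $\underline\theta$ | $-\bar h$ |
| fail | $1-\bar\theta$ | $\bar h$ |
| bet | $\bar\theta-\underline\theta$ | $0$ |

A main phase lasts $n$ periods and always begins just after an occurrence of $\omega^\circ$. Draw independent random sets $S_0,\dots,S_n$. At step $j$, let $s_j$ be the previous period's state. The *intended verdict* $\tilde z_j$ is 1 in pass mode, 0 in fail mode, and $\mathbf 1_{\{s_j\in S_{j-1}\}}$ in bet mode. Thus
$$\mathbb P(\tilde z_j=1\mid s_j=s)=\theta_s\qquad(s\in\Omega_0).$$

Draw $a_j$ from $q(\cdot\mid s_j,\tilde z_j)$, using a fixed action recommended by $q$ where this is undefined. The sender uses the account $(j,a_j,S_j)$. The account $(j,a,S)$ has stake $-h_j$ on $S$ and centre
$$g_{j,a}=\mathbb E[p_{s_j}\mid a_j=a],$$
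where the expectation also averages over the mode. Since $S_j$ is independent of $(s_j,a_j)$, this centre is the mean state conditional on the account being used.

*Fine accounts.* For each state $s$ and each integer $i$ with $|i\rho|\le\bar h$, the account $(s,i)$ has centre $p_s$ and stake $i\rho$ on $\{\omega^\circ\}$. It is used only after state $s$. To *idle* is to use $(s,0)$. We discard main accounts of probability zero and fine accounts of states that never occur.

*The reservoir.* One further forecast, $f^R=(p_{s_+}+p_{s_-})/2$, is kept across epochs. It is used only after $s_+$ (an *up-use*) or after $s_-$ (a *down-use*). Let $N_R$ be its total number of uses, and let $y$ be the number of up-uses minus down-uses. Its error is $yw+M_R$, where $M_R$ is a martingale with bounded increments. Put
$$\alpha_1=\kappa\underline p/2,\qquad y_-=\lceil\alpha_1L\eta/8\rceil,\qquad y_+=\lceil8L\eta/\underline p\rceil.$$

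*Resets.* The sender repeats the following until she succeeds. The constants $K_2$ and $K_3$ are fixed in Step 4.

- If $|x-x^*|>K_2$, she plays a *coarse round* of two periods. She wants an up-use if $x<x^*$ and a down-use otherwise. She idles in the first period. In the second she makes the desired use if the previous state allows it, and otherwise idles. An up-use with $y\ge y_+$, or a down-use with $y\le y_-$, is replaced by idling.
- If $|x-x^*|\le K_2$, she makes a *fine attempt* of at most $K_3$ periods. After state $s$ she uses the account $(s,i)$ that minimizes $|x+i\rho(1-p_s(\omega^\circ))-x^*|$. She succeeds as soon as $\omega^\circ$ occurs and the new score satisfies $|x-x^*|\le2\rho$.

*Warm-up.* This has three parts, each of $\lfloor\kappa L\rfloor$ periods.

1. She makes an up-use if $y\le y_-$ and a down-use if $y>y_-$, whenever the previous state allows it. Otherwise she idles.
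2. On successive visits to each state $s$, she cycles through the accounts $(s,i)$.
3. She runs main phases, idling before each until $\omega^\circ$ occurs.

**Step 3: The estimates apply.** Call a period after the warm-up *regular* if, at its start:

- (R1) $\|M\|\le k\sqrt L$ for every account of the epoch, and $\|M_R\|\le k\sqrt L$.
- (R2) Every account has been used at least $L/k$ times in the epoch, $N_R\ge\alpha_1L$, and $y_-\le y\le y_+$.
- (R3) All forecasts other than $f^R$ together contribute at most $L\eta^r/2$ to the score.

We claim that almost surely, for all large $k$, every period after the warm-up is regular.

For a fine account, $M$ is a martingale. By the strong Markov property, the main phases, recorded with their modes, states and private draws, are i.i.d. To deal with the end of the epoch, complete the last phase and extend the list by independent sampling. For a main account, $M$ is then always a partial sum of at most $L$ bounded, centred, i.i.d. vectors. The maximal Azuma–Hoeffding inequality shows that (R1) holds throughout the epoch, except with probability at most a constant times $e^{-\alpha k^2}$ for some $\alpha>0$.

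Consider the first part of the warm-up. The state needed for the next reservoir use is determined before that state is drawn, and it occurs with probability at least $\underline p$. There are thus at least $\alpha_1L$ uses, except with probability exponentially small in $L$. Since $0\le y\le y_+=o(L)$ at all times, these uses bring $y$ into $\{y_-,y_-+1\}$. The reset rule then keeps it in $[y_-,y_+]$. The other two parts use each account a number of times proportional to $L$, again except with exponentially small probability. The Borel–Cantelli lemma gives (R1) and (R2).

Under (R1) and (R2), an account used $N$ times contributes at most $N(2\zeta\eta)^r$. All such epochs up to $k$ contribute at most
$$(2\zeta)^r\sum_{i\le k}2^{i(1-r\gamma)}\le L\eta^r/4.$$
The finitely many other epochs contribute a constant. This proves (R3).

The bounds on $M$, $M_R$ and $y$ also give $\sum_f\|E_t[f]\|=O(t^{1-\gamma})$ almost surely. The strategy is therefore calibrated.

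Rounds, attempts and phases have lengths bounded independently of $k$. Estimates (5) and (6) thus hold throughout any of them that starts in a regular period. The conditional estimates below concern only those that do. Ignoring the ones that start too late to be sure of finishing changes each count by $O(1)$.

**Step 4: Resets are short.** We first check that a coarse round is never blocked by the limits on $y$.

If $y=y_-$, the reservoir's error has norm at most $\alpha_1L\eta/4$. Since $N_R\ge\alpha_1L$, it contributes at most $L\eta^r/4$ to the score. By (R3), $x\le-L\eta/8$, so no down-use is wanted. If $y=y_+$, its error has norm at least $4L\eta$. Since $N_R\le2L$, it contributes at least $4L\eta^r$. Then $x\ge L\eta$, so no up-use is wanted.

The reservoir's average error is $\eta(\lambda w+o(1))$, where
$$\lambda=\frac{y}{\eta N_R}\in\Big[\frac{\alpha_1}{16},\frac{9}{\underline p\,\alpha_1}\Big].$$
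The calculation behind (5) shows that one use changes $x$ by $\langle\nabla\ell(\lambda w),\delta_\omega-f^R\rangle+o(1)$. This is bounded in absolute value by a constant $K_1$. Its conditional mean after $s_\pm$ is $\pm r\lambda^{r-1}\|w\|^r+o(1)$, whose magnitude is at least a constant $\alpha_2$.

Put $K_2=K_1+6$. Then $x$ cannot cross $x^*$ during a coarse round. The needed state occurs with probability at least $\underline p$, and an idle period has expected absolute change at most $\rho+3\xi$. The expected change of $|x-x^*|$ in a coarse round is therefore at most
$$-\underline p\,\alpha_2+2(\rho+3\xi)\le-\alpha_3,\qquad\text{where }\alpha_3=\underline p\,\alpha_2/2,\tag{7}$$
provided $n$ is large.

Next consider a fine attempt. The numbers $i\rho(1-p_s(\omega^\circ))$ have spacing at most $\rho$, and their range contains $[-\underline p\bar h,\underline p\bar h]$. By (6), each occurrence of $\omega^\circ$ either produces success or reduces $|x-x^*|$ by at least $\underline p\bar h-\rho\ge\underline p\bar h/2$. Put
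$$K_3=\lceil2K_2/(\underline p\bar h)\rceil+1.$$
An attempt then succeeds with conditional probability at least $\underline p^{K_3}$. It increases $|x-x^*|$ by at most $3K_3$.

Let $J_m$, $J_f$ and $J_c$ count the main phases, fine attempts and coarse rounds after the warm-up. Let $X$ count the occurrences of $*$ in the epoch. We have $J_m\le L/n+1$, and $|x-x^*|=O(L\eta)$ at the end of the warm-up.

Since $\sum_{j=1}^n(h_j+\rho)\le\bar h$, a main phase and the following change of target increase $|x-x^*|$ by at most 3, plus 3 for each occurrence of $*$. We now sum the changes of the nonnegative quantity $|x-x^*|$. Azuma–Hoeffding and Borel–Cantelli give, almost surely,
$$X\le\xi L+o(L),\qquad\underline p^{K_3}J_f\le J_m+o(L),$$
$$\alpha_3J_c\le3K_3J_f+3J_m+3X+o(L).$$
The total length of the resets is therefore at most
$$2J_c+K_3J_f\le K_4(1/n+\xi)L+o(L).\tag{8}$$

**Step 5: The verdicts are as intended.** Take a main phase after the warm-up in which $*$ does not occur. Let $x^{(j)}$ be the value of $x$ after step $j$. Initially $|x^{(0)}-x^*|\le2h_0$. By (6) and induction,
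$$|x^{(j)}-x^*|\le2h_{j-1}+h_j+\rho\le2h_j\le\bar h/2.$$
In pass and fail modes, $x$ therefore keeps the sign of its target.

In bet mode, the stake at step $j$ contributes $-h_j(\mathbf 1_{S_j}(\omega)-g(S_j))$. This is negative exactly when $\omega\in S_j$. Its magnitude is at least
$$\underline p\,h_j\ge4h_{j-1}>|x^{(j-1)}|+\rho,$$
so it determines the sign of $x^{(j)}$. In all three modes, the actual verdict equals $\tilde z_j$ at every step $j\ge2$.

Fix $\delta>0$. The law of $s_j$ is within $2(1-\underline p)^{j-1}$ of the invariant distribution, which tends to $\pi$ as $\xi\to0$. Hence there is $j_0\ge2$, independent of $n$, such that for $j\ge j_0$ and small $\xi$:

- the law of $(s_j,a_j,\tilde z_j)$ is within $\delta$ of $q$;
- each recommended $a$ is the unique best reply to $g_{j,a}$, by strict obedience.

For large $k$, the forecast at such a step satisfies $\hat a(f_t)=a_j$.

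The main phases are i.i.d., so the counts of $(j,s_j,a_j,\tilde z_j)$ deviate from their expectations by $o(L)$, uniformly over initial segments of the epoch's list of phases. Phases containing $*$ occupy at most $nX$ periods. Summing over epochs and using (8), every limit point of the empirical distribution is within an absolute constant times
$$\delta+\kappa+j_0/n+K_4(1/n+\xi)+n\xi$$
of $q$. Choosing $\delta$ and $\kappa$ small, then $n$ large, then $\xi$ small, completes the proof. ∎

### A.2 Proof of Lemma 2(c)

Take $\Omega_0=\Omega$ and modify the preceding construction as follows. The policy is blind, so only the pass and fail modes occur. Their targets are now $-n^{3/4}$ and $n^{3/4}$.

Fix a unit vector $v$ whose coordinates sum to zero. Use main accounts $(j,a,\pm)$ with centres $g_{j,a}$, and idle accounts $(s,\pm)$ with centres $p_s$. Their tilts are $\pm\zeta v$, and the sign is chosen by a fresh fair coin at each use. The second part of the warm-up consists of idling. A fine attempt is now a single idle period, which succeeds if $\omega^\circ$ occurs.

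Step 3 is unchanged. By (5), each use of an account changes $x$ by $\pm\langle v,\delta_\omega-g\rangle+o(1)$. Because of the coin, this has conditional mean $o(1)$. Coarse rounds therefore still reduce $|x-x^*|$ by at least $\alpha_3$ in expectation.

A main phase starts within $K_2+3$ of its target. By Doob's inequality, its expected maximal displacement is at most $7\sqrt n$ for large $k$. By Markov's inequality, all its verdicts are as intended except with conditional probability $O(n^{-1/4})$.

The phase and the following change of target increase $|x-x^*|$ by $O(n^{3/4})$ in conditional expectation. The count in Step 4 then bounds the total length of resets by $O(n^{-1/4})L+o(L)$. Azuma–Hoeffding gives the same bound for the total length of phases containing a wrong verdict. The implied constants do not depend on $n$. The frequency argument of Step 5 completes the proof. ∎

### A.3 Proof of strictness in Theorem 3

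Let $\underline p$ be the smallest entry of $Q$, and let $S=\{s:p_s\in D_1\}$. Call period $t$ a *mismatch* if $z_t\ne\mathbf 1_S(\omega_{t-1})$. Call a forecast *extreme* if it has a coordinate below $\underline p/2$.

Extreme forecasts have vanishing frequency along clean times. Indeed, fix $\omega$ and let $I$ be the set of periods $i\le t$ with $f_i(\omega)<\underline p/2$. At a clean time $t$, (2) and the martingale law of large numbers give
$$t\epsilon_t\ge\sum_{i\in I}\big(\mathbf 1_{\{\omega_i=\omega\}}-f_i(\omega)\big)\ge|I|\,\underline p/2-o(t).$$

Next, after any forecast $f$ that is not extreme, some state raises the score by at least $\underline p/2$. To see this, let $E$ be the current error of $f$. Choose a zero-sum unit vector $v$ with $\langle v,E\rangle=\|E\|$, and put $e(\omega)=\max_{\omega'}v(\omega')-v(\omega)\ge0$. The vector $v$ is the projection of $-e$ on the zero-sum subspace, so $\|e\|_1\ge\|e\|\ge1$. Hence
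$$\max_\omega\|E+\delta_\omega-f\|-\|E\|\ge\max_\omega\langle v,\delta_\omega-f\rangle=\langle e,f\rangle\ge\underline p/2.$$
Also, one period changes the score by at most $\sqrt2$.

Let $K=\lceil12/\underline p\rceil$ and divide time into blocks of $K+2$ periods. Consider a block late enough that the threshold rises by at most 1 during it.

- Suppose the block starts with $Z-B<-2$. A first state outside $S$ leaves the sender passing, which produces a mismatch.
- Suppose instead that $Z-B\ge-2$. Unless an extreme forecast is made, $K$ consecutive score-raising states increase $Z$ by at least 6. A further state in $S$ then leaves $Z-B\ge3-\sqrt2>0$, which produces a mismatch.

Each late block thus contains an extreme forecast or a mismatch with conditional probability at least $\underline p^{K+1}$. Almost surely, every limit policy along clean times is therefore obedient and satisfies
$$\mathbb P\big(z\ne\mathbf 1_{\{p\in D_1\}}\big)\ge\frac{\underline p^{K+1}}{K+2}.$$

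These policies form a compact set that does not depend on the strategy and contains no optimal policy. Their payoffs are at most $Per_c(C_\mu)-\delta$ for some $\delta>0$. Moreover $-c<Per_c(C_\mu)$, because a policy with $z\equiv0$ is not optimal. The last step of the proof of Theorem 1 now gives
$$V\le\max\{Per_c(C_\mu)-\delta,\,-c\}<Per_c(C_\mu).\qquad∎$$
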